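\documentclass{article}

\usepackage{amsmath,amsthm,amssymb}
\usepackage[round]{natbib}
\usepackage{setspace}
\usepackage{geometry}

\newcommand{\var}{\mathbf{var\,}}
\newcommand{\E}{\mathbf{E}}
\renewcommand{\P}{\mathbf{P}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\R}{\mathbb{R}}

\newtheorem{thm}{Theorem}
\numberwithin{equation}{section}

\title{Exact Estimation for Harris Chains via Wald's Identity}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle
\onehalfspacing

\begin{abstract}
\noindent
We give a short proof of the theorem of Glynn and Rhee that the equilibrium expectations of any positive recurrent Harris chain can be estimated without bias. Their estimator is a difference of two sums of complete regenerative cycles, so its mean is given by Wald's identity. The proof needs no convergence theorem for the chain, no renewal theorem, and no quoted bound on coupling times. It covers periodic chains and unbounded functionals with no extra work. We also recover the accompanying central limit and Glivenko-Cantelli theorems under weaker hypotheses.
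\end{abstract}

\section{Introduction}\label{sec:1}

An \emph{exact estimation} algorithm uses finitely many steps of a Markov chain to produce an unbiased estimator of an equilibrium expectation. The notion is due to \citet{GR}, whose main theorem (their Theorem~2) provides such an estimator for every positive recurrent Harris chain and every bounded functional $f$. Two copies $X$ and $X'$ of the chain are run, one step out of phase, until they regenerate together at a time $\tau$. Apart from an optional random truncation, the output is
\begin{equation}\label{eq:1.1}
f(X_0)+\sum_{k=1}^{\tau-1}\big(f(X_k)-f(X'_{k-1})\big).
\end{equation}

The original proof shows that $\tau$ is a distributional coupling time, so that the means of the terms in (\ref{eq:1.1}) telescope. It then calls on two substantial results. One is the convergence theorem for aperiodic Harris chains, which identifies the limit. The other is the bound $\E\tau<\infty$ of \citet{Lindvall}, which rests in turn on the renewal theorem, overshoot estimates, and a sequence of coupling trials. Later treatments use either the same telescoping sum \citep{JOA,AJ} or Poisson's equation \citep{DJLV}. They take a tail or moment bound on the meeting time as a hypothesis, or else assume a contractive coupling \citep{PP}. For a general Harris chain, they therefore leave the main difficulty in place.

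In this paper, we group the terms of (\ref{eq:1.1}) by chain instead of by time:
\[
\sum_{k<\tau}f(X_k)\;-\sum_{k<\tau-1}f(X'_k).
\]
Each sum consists of complete regenerative cycles. If $\pi f$ is the equilibrium expectation, Wald's identity shows that the two means are $\pi f\cdot\E\tau$ and $\pi f\cdot(\E\tau-1)$, whose difference is $\pi f$. One need only check that the number of cycles has finite mean, and we do this directly, by always adding a cycle to the chain that is behind. Neither of the two results above is used, and nothing is needed about the chains after time $\tau$.

The tools are classical. The gap between the two chains is an oscillating random walk in the sense of \citet{Kemperman}. Its absolute value is the reflected random walk, whose positive recurrence is known; see \citet{PW}. We control it by the drift argument of \citet{Foster}. The reduction of renewal estimates to a hitting time for a countable chain goes back at least to \citet{Kalashnikov}, and a Wald-type identity for the first common point of two renewal processes appears in Lemma~4.2 of \citet{AB}. Our contribution is the observation that these tools give the whole theorem.

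The paper proceeds as follows. Section~\ref{sec:2} contains the complete proof of the main theorem, for all $\pi$-integrable $f$. Sections~\ref{sec:3} and~\ref{sec:4} obtain strengthened forms of Theorems~3 and~4 of \citet{GR}. Their estimator, read literally, needs two small corrections, concerning the lag and time zero. We build these into the definition, and Section~\ref{sec:5} shows by example why they are needed. We do not treat their separate result on contracting chains, or the modified coupling that they suggest for computation.

\section{Exact Estimation from Complete Cycles}\label{sec:2}

Let $X=(X_k:k\ge0)$ be a positive recurrent Harris chain on a separable metric space $S$, with transition kernel $P$ and stationary distribution $\pi$. Let $f:S\to\R$ be $\pi$-integrable, and write $\pi f=\int f\,d\pi$.

We begin with the usual splitting construction \citep{AN,Nummelin}. Fix a set $A$ with $\pi(A)>0$, an integer $m\ge1$, a constant $\lambda>0$, and a probability $\nu$ such that $P^m(x,\cdot)\ge\lambda\nu(\cdot)$ for $x\in A$. Draw $X_0$ from $\nu$. At the first time $t\ge0$ with $X_t\in A$, toss a coin having success probability $\lambda$. On success, draw $X_{t+m}$ from $\nu$ and call $t+m$ a regeneration time. On failure, draw it from $(P^m(X_t,\cdot)-\lambda\nu)/(1-\lambda)$. Fill in the intermediate states from their conditional law given the endpoints, and repeat from time $t+m$. Let $T(0)=0$, let $T(1)<T(2)<\cdots$ be the regeneration times, and denote the length of the $i$th cycle and the sum of a function $g$ over it by
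\[
L_i=T(i)-T(i-1),\qquad Y_i(g)=\sum_{k=T(i-1)}^{T(i)-1}g(X_k).
\]
We use only the two basic properties of this construction; see Section~VII.3 of \citet{Asmussen}.
\begin{itemize}
\item[(R1)] For $i\ge1$, the chain from time $T(i)$ onward, together with its cycle lengths, has the same law as from time $0$. It is independent of $(L_1,\dots,L_i,X_0,\dots,X_{T(i-1)})$.
\item[(R2)] The mean $\mu=\E L_1$ is finite, and $\E Y_1(g)=\mu\,\pi g$ for all measurable $g\ge0$.
\end{itemize}
Property (R1) holds because $X_{T(i)}$ is a fresh draw from $\nu$, made at time $T(i)-m\ge T(i-1)$. Property (R2) is the standard formula by which $\pi$ is constructed, and involves no limit theorem.\footnote{By (R1), $\gamma_k=\P(X_k\in\cdot\,,L_1>k)$ equals $\nu P^k-\sum_{l\le k}\P(L_1=l)\,\nu P^{k-l}$. Hence $\gamma_kP=\gamma_{k+1}+\P(L_1=k+1)\,\nu$. Since $\gamma_0=\nu$, the measure $\sum_k\gamma_k$ is invariant. Its mass $\mu$ is finite exactly when $X$ is positive recurrent, and it then equals $\mu\pi$.}

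We now define the estimator. Put $X'_0=X_0$ and, conditionally on $X_0$, run an independent copy $X'$ of the construction. Primes denote quantities belonging to $X'$. The two runs interact only through $X_0$, so the independence in (R1) persists when the entire run $X'$ is added to the list of variables. The same is true with $X$ and $X'$ interchanged. We use (R1) in this extended form.

Let $p$ be the greatest common divisor of the support of $L_1$. Let $(I,J)$ be the first pair of indices $i,j\ge1$ for which $T(i)=T'(j)+p$, and put $\tau=T(I)$. (Such pairs are ordered, because $T$ and $T'$ increase. We shall see that they exist.) Reading $f(X'_k)$ as $0$ for $k<0$, set
\begin{equation}\label{eq:2.1}
\Delta_k=\frac{f(X_k)-f(X'_{k-p})}{p}\,\I(k<\tau),\qquad
Z=\sum_{k=0}^{N}\frac{\Delta_k}{\P(N\ge k)}.
\end{equation}
Here $N$ takes values in $\{0,1,\dots,\infty\}$, is independent of both runs, and satisfies $\P(N\ge k)>0$ for all $k\in\Z_+$. This is the random truncation of \citet{McLeish} and \citet{RG}. When $p=1$ and $N=\infty$, $Z$ reduces to (\ref{eq:1.1}).

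\paragraph{The number of cycles has finite mean.}
Start from $(i_0,j_0)=(1,1)$ and follow the gap
\[
D_n=T(i_n)-T'(j_n)-p\ \in\ p\Z .
\]
If $D_n<0$, increase $i$ by one. If $D_n>0$, increase $j$ by one. If $D_n=0$, change nothing. With $K=\inf\{n:D_n=0\}$, we have $I+J\le K+2$. By (R1), each step before $K$ reveals a cycle length that is independent of those already revealed. Hence $D$ is a Markov chain that is absorbed at $0$, and otherwise jumps toward (and possibly past) $0$ by a copy of $L_1$.

Every $d\in p\Z$ leads to $0$. Indeed, we can write $d=(a_1+\cdots+a_s)-(b_1+\cdots+b_t)$ with all terms in the support of $L_1$. If $d>0$, then $s\ge1$ and $D$ can jump to $d-a_s$. If $d<0$, then $t\ge1$ and $D$ can jump to $d+b_t$. Either jump removes a term, so the claim follows by induction on $s+t$. Since $0$ is absorbing, all other states are transient.

For $d\ne0$, the mean change of $|D|$ in one step from $d$ is
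\[
\E\big||d|-L_1\big|-|d|=\mu-2\,\E\min(L_1,|d|).
\]
This is at most $\mu$, and it tends to $-\mu$ as $|d|\to\infty$. Hence there is a finite set $B$ of nonzero states such that
\begin{equation}\label{eq:2.2}
\E\big(|D_{n+1}|-|D_n|\ \big|\ D_n\big)\le-\frac{\mu}{2}\,\I(K>n)+\frac{3\mu}{2}\,\I(D_n\in B).
\end{equation}
By transience, the expected number of visits to $B$ is at most some $M<\infty$, whatever the initial state. Taking expectations in (\ref{eq:2.2}) and summing gives
\[
0\le\E|D_n|\le\E|D_0|-\frac{\mu}{2}\,\E\min(K,n)+\frac{3\mu}{2}M .
\]
Since $\E|D_0|\le2\mu+p$, we conclude that $\E K<\infty$. Thus $\E I$ and $\E J$ are finite.

\paragraph{Wald's identity.}
The event $\{I\ge i\}$ is certain when $i=1$. When $i\ge2$, it is determined by $L_1,\dots,L_{i-1}$ and the cycle lengths of $X'$. In either case it is independent of $Y_i(g)$, by (R1). So for $g\ge0$, (R2) yields
\begin{equation}\label{eq:2.3}
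\E\sum_{k<\tau}g(X_k)=\sum_{i\ge1}\E Y_i(g)\,\P(I\ge i)=\mu\,\pi g\,\E I .
\end{equation}
The same reasoning applies to $X'$, because $\tau-p=T'(J)$:
\begin{equation}\label{eq:2.4}
\E\sum_{k<\tau-p}g(X'_k)=\mu\,\pi g\,\E J .
\end{equation}
Taking $g=1$ shows that $\E\tau<\infty$ and that $\mu(\E I-\E J)=p$. Taking $g=|f|$ shows that $\E\sum_k|\Delta_k|<\infty$. We may therefore average over $N$ term by term in (\ref{eq:2.1}), and apply (\ref{eq:2.3}) and (\ref{eq:2.4}) to the positive and negative parts of $f$:
\[
\E Z=\E\sum_{k\ge0}\Delta_k=\frac{\mu(\E I-\E J)}{p}\,\pi f=\pi f .
\]
This completes the proof of the main theorem.

\begin{thm}\label{thm:1}
Let $X$ be a positive recurrent Harris chain, periodic or not, and let $f$ be $\pi$-integrable. Then $\E\tau<\infty$, and the estimator $Z$ of (\ref{eq:2.1}) is integrable with $\E Z=\pi f$.
\end{thm}

\section{The Square Root Convergence Rate}\label{sec:3}

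Let $\xi\ge1$ be the cost of generating $Z$. We assume only that $\xi$ is at most a constant multiple of $\tau$, so that $\E\xi<\infty$ by Theorem~\ref{thm:1}. Given independent copies $(Z_i,\xi_i)$ of $(Z,\xi)$, let $\bar Z_n=(Z_1+\cdots+Z_n)/n$ and $\Gamma(c)=\max\{n:\xi_1+\cdots+\xi_n\le c\}$. The central limit theorem for independent replications under a budget \citep{GW} states that if $\E\xi$ and $\var Z$ are finite, then
\begin{equation}\label{eq:3.1}
c^{1/2}\big(\bar Z_{\Gamma(c)}-\E Z\big)\Rightarrow\sqrt{\E\xi\cdot\var Z}\ \mathcal N(0,1)
\end{equation}
as $c\to\infty$. So it suffices to bound the variance.

Suppose first that $N=\infty$. Put $\bar f=f-\pi f$, and assume that $\sigma^2=\E Y_1(\bar f)^2$ is finite. Then
\begin{equation}\label{eq:3.2}
p\,(Z-\pi f)=\sum_{i\ge1}U_i-\sum_{j\ge1}U'_j,
\end{equation}
where $U_i=Y_i(\bar f)\I(I\ge i)$ and $U'_j=Y'_j(\bar f)\I(J\ge j)$. As in (\ref{eq:2.3}), $\E U_i^2=\sigma^2\P(I\ge i)$. For $l\ge i+2$, the centered variable $Y_l(\bar f)$ is independent of $U_i\,\I(I\ge l)$ by (R1), so $\E U_iU_l=0$. The odd terms and the even terms thus form two orthogonal series, and $\E(\sum_iU_i)^2\le2\sigma^2\,\E I$. The primed sum is treated in the same way, so $\var Z<\infty$. No second moment of $\tau$ is required.

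Suppose next that $f$ is bounded and that, for some $r\ge2$,
\begin{equation}\label{eq:3.3}
\E L_1^r<\infty\qquad\text{and}\qquad\inf_{k\ge0}\,(k+1)^{r-2}\,\P(N\ge k)>0 .
\end{equation}
Below, $c_1,c_2,c_3$ are finite positive constants. Averaging over $N$ gives
\[
\E Z^2\le\E\sum_{k,l<\tau}\frac{|\Delta_k\Delta_l|}{\P(N\ge\min(k,l))}\le c_1\E\tau^r .
\]
We bound $\E\tau^r$ by a standard test function computation for the walk $D$. Let $h(d)\le M$ be the expected number of visits to $B$ from $d$, counting time $0$, and put
\[
W_n=T(i_n)+T'(j_n)+4|D_n|+6\mu\,h(D_n),\qquad\delta_n=W_{n+1}-W_n .
\]
Let $\mathcal F_n$ be generated by the lengths revealed up to step $n$. On $\{K>n\}$, the conditional mean change of $h(D_n)$ is $-\I(D_n\in B)$, so (\ref{eq:2.2}) gives $\E(\delta_n\mid\mathcal F_n)\le\mu-2\mu=-\mu$. Moreover, $|\delta_n|\le5L+6\mu M$, where $L$ is the next length revealed. Since $W_n\ge1$, Taylor's formula yields
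\[
W_{n+1}^r-W_n^r\le rW_n^{r-1}\delta_n+r^2W_n^{r-2}(1+|\delta_n|)^r .
\]
Consequently,
\[
\E(W_{n+1}^r-W_n^r\mid\mathcal F_n)\le\big(-r\mu W_n^{r-1}+c_2W_n^{r-2}\big)\I(K>n)\le c_3\,\I(K>n).
\]
Summing over $n$ and using Fatou's lemma, we get $\E\tau^r\le\E W_K^r\le\E W_0^r+c_3\E K<\infty$. The two cases together give the following result.

\begin{thm}\label{thm:2}
In the setting of Theorem~\ref{thm:1}, suppose that either
\begin{itemize}
\item[(a)] $N=\infty$ and $\E Y_1(f-\pi f)^2<\infty$, or
\item[(b)] $f$ is bounded and (\ref{eq:3.3}) holds for some $r\ge2$.
\end{itemize}
Then $\var Z<\infty$, and (\ref{eq:3.1}) holds with $\E Z=\pi f$.
\end{thm}

Part (b) contains Theorem~3 of \citet{GR}. There $r>2$, and the variance is bounded by choosing $N$ with $\sum_kk^{1-r}/\P(N\ge k)<\infty$. This implies the tail condition in (\ref{eq:3.3}), because $\P(N\ge k)$ is non-increasing and $\sum_{l\ge k}l^{1-r}$ is of order $k^{2-r}$.

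\section{A Uniform Convergence Result}\label{sec:4}

Now let $f:S\to\R$ be any measurable function. The estimator (\ref{eq:2.1}) for the functional $\I(f\le x)$ equals $G_+(x)-G_-(x)$, where
\[
G_+(x)=\sum_{0\le k<\tau}\frac{\I(f(X_k)\le x,\,N\ge k)}{p\,\P(N\ge k)},\qquad
G_-(x)=\sum_{p\le k<\tau}\frac{\I(f(X'_{k-p})\le x,\,N\ge k)}{p\,\P(N\ge k)} .
\]
Let $G$ be either of these. It is the distribution function of a random measure whose expected mass is at most $\E\tau/p<\infty$. Given $\epsilon>0$, we can therefore choose $-\infty=x_0<\cdots<x_l=\infty$ with $\E G(x_s-)-\E G(x_{s-1})\le\epsilon$ for $1\le s\le l$. Let $\bar G_n$ be the average of $n$ independent copies of $G$. The strong law applies to the finitely many variables $G(x_{s-1})$ and $G(x_s-)$, and monotonicity then gives $\limsup_n\sup_x|\bar G_n(x)-\E G(x)|\le\epsilon$ a.s. Since $\E G_+(x)-\E G_-(x)=\pi(f\le x)$ by Theorem~\ref{thm:1}, we obtain Theorem~4 of \citet{GR} without its assumption that $N$ has a power-law tail.

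\begin{thm}\label{thm:3}
Let $X$ be a positive recurrent Harris chain, and let $F_n$ be the average of $n$ independent copies of $G_+-G_-$. Then $\E F_n(x)=\pi(f\le x)$ for every $x$, and
\[
\sup_x|F_n(x)-\pi(f\le x)|\to0\qquad a.s.
\]
as $n\to\infty$.
\end{thm}

\section{Examples}\label{sec:5}

We finish by explaining the two places where (\ref{eq:2.1}) differs from the wording of \citet{GR}.

The first is the lag. They use lag one for aperiodic chains, and apply the same algorithm to the skeleton $(X_{dk}:k\ge0)$ when the period is $d$. However, if $A=S$ and $m=2$, all regeneration times are even, so lag one gives $\tau=\infty$ even when the $X_k$ are independent. Also, if $X$ alternates deterministically between $0$ and $1$ and starts at $0$, the skeleton sees only $f(0)$, whereas $\pi f=(f(0)+f(1))/2$. Using lag $p$ and averaging over the $p$ phases, as in (\ref{eq:2.1}), repairs both cases and changes nothing when $p=1$. Lagged averages of this form are familiar as a means of reducing variance; see \citet{AJ}.

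The second is time zero. They set $X'_0=X_0$, as we do, but also allow $j=0$ in the definition of $\tau$. When $p=1$ and $m\ge2$, this makes no difference, since $T(1)\ge2$. In general, our argument gives the exact mean of this variant. The indices $I$ and $J$ can only decrease, so they remain integrable, and $\E Z$ again does not depend on $N$. Every term on the right of (\ref{eq:3.2}) still has mean zero, except possibly $U'_1$. Since $\{J=0\}=\{L_1=p\}$ and $\E Y'_1(\bar f)=0$, the variant satisfies
\begin{equation}\label{eq:5.1}
\E Z=\pi f+\frac1p\,\E\big[Y'_1(\bar f)\,\I(L_1=p)\big].
\end{equation}

The last term need not vanish. Let the $X_k$ be independent and uniform on $\{0,1\}$, and take $A=\{0\}$, $m=\lambda=1$, $\nu=\pi$, and $f(x)=x$. Then $p=1$ and $\{L_1=1\}=\{X_0=0\}$. On this event $Y'_1(\bar f)=-1/2$, so (\ref{eq:5.1}) gives $\E Z=1/4$, although $\pi f=1/2$. One remedy is to require $j\ge1$, as in Section~\ref{sec:2}. Another is to allow $j=0$ but draw $X'_0$ from $\nu$ independently of $X_0$. The event $\{J\ge1\}$ is then independent of the first cycle of $X'$, and the proofs of Theorems~\ref{thm:1}--\ref{thm:3} apply unchanged.

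\begin{thebibliography}{99}

\bibitem[Alexander and Berger(2016)]{AB}
Alexander, K.~S. and Berger, Q. (2016).
Local asymptotics for the first intersection of two independent renewals.
arXiv:1603.05531.

\bibitem[Asmussen(2003)]{Asmussen}
Asmussen, S. (2003).
\emph{Applied Probability and Queues}, 2nd edition.
Springer, New York.

\bibitem[Atchad\'e and Jacob(2024)]{AJ}
Atchad\'e, Y.~F. and Jacob, P.~E. (2024).
Unbiased Markov chain Monte Carlo: what, why, and how.
arXiv:2406.06851.

\bibitem[Athreya and Ney(1978)]{AN}
Athreya, K.~B. and Ney, P. (1978).
A new approach to the limit theory of recurrent Markov chains.
\emph{Trans. Amer. Math. Soc.}, 245:493--501.

\bibitem[Douc et~al.(2022)]{DJLV}
Douc, R., Jacob, P.~E., Lee, A., and Vats, D. (2022).
Solving the Poisson equation using coupled Markov chains.
arXiv:2206.05691.

\bibitem[Foster(1953)]{Foster}
Foster, F.~G. (1953).
On the stochastic matrices associated with certain queuing processes.
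\emph{Ann. Math. Statist.}, 24:355--360.

\bibitem[Glynn and Rhee(2014)]{GR}
Glynn, P.~W. and Rhee, C.-H. (2014).
Exact estimation for Markov chain equilibrium expectations.
\emph{J. Appl. Probab.}, 51A:377--389.
Theorem numbers and wording refer to arXiv:1409.4302.

\bibitem[Glynn and Whitt(1992)]{GW}
Glynn, P.~W. and Whitt, W. (1992).
The asymptotic efficiency of simulation estimators.
\emph{Oper. Res.}, 40:505--520.

\bibitem[Jacob et~al.(2020)]{JOA}
Jacob, P.~E., O'Leary, J., and Atchad\'e, Y.~F. (2020).
Unbiased Markov chain Monte Carlo methods with couplings.
\emph{J. R. Stat. Soc. Ser. B}, 82:543--600.

\bibitem[Kalashnikov(1978)]{Kalashnikov}
Kalashnikov, V.~V. (1978).
A uniform estimate of the convergence rate in a discrete time renewal theorem.
\emph{Theory Probab. Appl.}, 22:390--394.

\bibitem[Kemperman(1974)]{Kemperman}
Kemperman, J.~H.~B. (1974).
The oscillating random walk.
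\emph{Stochastic Process. Appl.}, 2:1--29.

\bibitem[Lindvall(2002)]{Lindvall}
Lindvall, T. (2002).
\emph{Lectures on the Coupling Method}.
Dover, Mineola, NY.

\bibitem[McLeish(2011)]{McLeish}
McLeish, D. (2011).
A general method for debiasing a Monte Carlo estimator.
\emph{Monte Carlo Methods Appl.}, 17:301--315.

\bibitem[Nummelin(1978)]{Nummelin}
Nummelin, E. (1978).
A splitting technique for Harris recurrent Markov chains.
\emph{Z. Wahrsch. Verw. Gebiete}, 43:309--318.

\bibitem[Papp and Power(2026)]{PP}
Papp, T.~P. and Power, S. (2026).
Efficiency bounds for the coalescing, lagged, unbiased Markov chain Monte Carlo estimator under contractivity.
arXiv:2612.07272.

\bibitem[Peign\'e and Woess(2006)]{PW}
Peign\'e, M. and Woess, W. (2006).
On recurrence of reflected random walk on the half-line.
arXiv:math/0612306.

\bibitem[Rhee and Glynn(2015)]{RG}
Rhee, C.-H. and Glynn, P.~W. (2015).
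Unbiased estimation with square root convergence for SDE models.
\emph{Oper. Res.}, 63:1026--1043.

\end{thebibliography}

\end{document}
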